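# Pairwise Selection Makes Mirrored Evolution Strategies Diverge on the Sphere Beyond a Critical Population Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise selection was designed to stop mirrored sampling from misleading cumulative step-size adaptation (CSA), and it is unbiased under random selection. We show that near an optimum it creates a new bias, which can make the evolution strategy diverge geometrically on the sphere. When all offspring are mirrored, with population size $\lambda$ proportional to a large dimension $d$ and with default parameters, linear convergence turns into divergence at

$$\lambda/d=\sqrt{\pi^2+16\pi}-\pi=4.613\ldots$$

For general weights with selection mass $\mu_w$, cumulation parameter $c$ and large damping, the transition occurs at $c\,(3+2\mu_w/(\pi d))=2$. For $\lambda\ge64d$, the default strategy diverges in every dimension on every strictly convex quadratic function. In large dimension, covariance matrix adaptation does not prevent this. Selective mirroring avoids the bias exactly when the numbers of mirrored and of recombined offspring add up to at most the number of independent ones.

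**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An evolution strategy (ES) with mirrored sampling evaluates mutation steps together with their negatives [4]. If both are recombined they partly cancel, and CSA [9] reduces the step-size even on a random fitness function. Auger, Brockhoff and Hansen [2] removed this bias by *pairwise selection*, which recombines only the better member of a pair. They then computed convergence rates with the step-size set proportional to the distance to the optimum. The behavior of CSA itself on the sphere was not analyzed.

Pairwise selection has since been combined with orthogonal sampling [14] and is an option of the Modular CMA-ES [11]. A renormalization of the step is an alternative remedy [7]. Experiments with mirroring and increasing population sizes reported no significant loss [3].

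We ask whether pairwise selection makes mirroring safe for CSA on the sphere. It does not. Central differences are exact on quadratic functions, so the winner of a pair is a descent direction however large the step-size is. CSA interprets the resulting long step as a reason to increase the step-size. Only the cancellation of successive steps in the evolution path opposes this, and we determine which effect wins.

Rigorous results on CSA concern independent sampling. They include divergence on linear functions, where it is desired [5], and, without cumulation, linear behavior on scaling-invariant functions with a rate of undetermined sign [13]. Gissler [6] proves convergence on quadratic functions without cumulation, for a small learning rate and large damping. The sphere with cumulation is treated by mean-value approximations in [1] and, for large populations, in [12]. We borrow our three state variables from these two works. We know of no earlier proof of convergence or divergence of CSA with pairwise selection.

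We prove

- a divergence criterion in finite dimension, for random and selective mirroring on all strictly convex quadratic functions,
- the exact threshold and the limiting rate on the sphere, with cumulation and learning rate one, and
- the consequences for default parameters, including divergence of the CMA-ES.

Section 2 defines the algorithm, Section 3 contains the general results, and Section 4 treats the default parameters. Section 5 discusses remedies and limitations.

**Notations.** We write $\chi_d\le\sqrt d$ for the expected norm of a standard normal vector in $\mathbb R^d$, and $t^+=\max(t,0)$. A term $o_P(1)$ tends to zero in probability.

## 2. PAIRWISE SELECTION AND STEP-SIZE ADAPTATION

### 2.1 The Algorithm

There are $n=\lambda_{\rm iid}$ independent and $\lambda_{\rm m}\le n$ mirrored offspring, so $\lambda=n+\lambda_{\rm m}$. *Full mirroring* means $\lambda_{\rm m}=n$. The weights $w_1\ge\dots\ge w_\mu>0$ sum to one, $w_i=0$ for $\mu<i\le n$, and $\mu_w=1/\sum w_i^2$. Let $c\in(0,1]$ be the cumulation parameter, $d_\sigma>0$ the damping, and $\kappa=c/d_\sigma$.

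We minimize $f(x)=x^THx$ with $H$ positive definite. The initial values $X_0\ne0$, $\sigma_0>0$ and $p_0$ are arbitrary. The positive definite covariance matrix $C_k$ may depend on the past in any way. The *CSA-ES* has $C_k=I$.

**Algorithm 1** (iteration $k$)

1. Draw independent standard normal vectors $\mathcal N^1,\dots,\mathcal N^n$. The fitness of a step $s$ is $f(X_k+\sigma_kC_k^{1/2}s)$.
2. Choose a set $J$ of $\lambda_{\rm m}$ indices: a fixed set (*random mirroring*), or the indices of the worst steps (*selective mirroring*).
3. For $i\in J$, the *survivor* $S^i$ is the better of $\pm\mathcal N^i$. For $i\notin J$, it is $\mathcal N^i$.
4. Set $W_i=w_j$ if $S^i$ is the $j$th best survivor, and $y_k=\sum_iW_iS^i$.
5. Update
$$X_{k+1}=X_k+\sigma_kC_k^{1/2}y_k,\qquad p_{k+1}=(1-c)p_k+\sqrt{c(2-c)\mu_w}\,y_k,$$
$$\sigma_{k+1}=\sigma_k\exp\big(\kappa(\|p_{k+1}\|/\chi_d-1)\big).$$

Ties and the event $X_k=0$ have probability zero.

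### 2.2 Algorithm Parameters

The *default parameters* [8] are $\mu=\lfloor\lambda/2\rfloor$, weights proportional to $\tilde w_i=\ln\frac{\lambda+1}{2i}$, and

$$c=\frac{\mu_w+2}{d+\mu_w+5},\qquad d_\sigma=1+c+2\Big(\sqrt{\tfrac{\mu_w-1}{d+1}}-1\Big)^+ .$$

Riemann sums give $\mu_w/\lambda\to1/4$ as $\lambda\to\infty$.

## 3. CONVERGENCE AND DIVERGENCE ON QUADRATIC FUNCTIONS

### 3.1 Finite Dimension Results

We first show that a diverging mutation distribution forces the fitness to diverge.

**Lemma 1.** *Almost surely, $f(X_{k+1})\ge k^{-4}\sigma_k^2(\det C_k)^{1/d}$ for all large $k$.*

*Proof.* The step $y_k$ is one of the $2^nn!$ vectors $\sum_i\pm w_{\pi(i)}\mathcal N^i$, where $\pi$ is a permutation. Each is normal with covariance $I/\mu_w$. Given the past, $y_k$ therefore has a density bounded uniformly in $k$. The inequality fails only if $y_k$ lies in an ellipsoid of volume $O(k^{-2d})$ determined by the past. The Borel–Cantelli lemma applies. □

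Let $u_k$ be the unit vector along $C_k^{1/2}HX_k$. Define $b$, for random and selective mirroring respectively, by

$$b=\frac{\sqrt{\pi/2}}{n+1}\,\frac{\lambda_{\rm m}}n\sum_{j=1}^njw_j,\qquad b=\frac{\sqrt{\pi/2}}{n+1}\sum_{j=1}^{\lambda_{\rm m}}j\,w_{n-\lambda_{\rm m}+j}. \tag{1}$$

**Lemma 2.** *Given the past, $E[-\langle y_k,u_k\rangle]\ge b$, whatever $X_k$, $\sigma_k$ and $C_k$ are.*

*Proof.* Drop the index $k$. The fitnesses of $s$ and $-s$ differ by a positive multiple of $\langle s,u\rangle$. Hence the better step $D^i$ among $\pm\mathcal N^i$ satisfies $\langle D^i,u\rangle=-A_i$, where $A_i=|\langle\mathcal N^i,u\rangle|$. Write $\mathcal N^i=\epsilon_iD^i$. The signs $\epsilon_i$ are uniform and independent of each other and of the $D^i$. We have

$$-\langle y,u\rangle=\sum_{i\in J}W_iA_i+\sum_i1_{\{i\notin J\}}\epsilon_iW_iA_i .$$

Each term of the second sum has nonnegative mean. To see this, fix everything except $\epsilon_i$. If $i\in J$ when $\epsilon_i=-1$, the term is nonnegative for both signs. Otherwise, changing $\epsilon_i$ to $+1$ improves step $i$ and changes neither $J$ nor the other survivors, so $W_i$ does not decrease.

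For the first sum, let $A_{1:n}\le\dots\le A_{n:n}$ be the order statistics. The distribution function of $A_i$ is at most $t\sqrt{2/\pi}$ at $t$, so $EA_{j:n}\ge\sqrt{\pi/2}\,j/(n+1)$. The rearrangement inequality gives

$$\sum_{i\in J}W_iA_i\ge\sum_{j\le\lambda_{\rm m}}w_{n-\lambda_{\rm m}+j}A_{j:n},\qquad \sum_{i\le n}W_iA_i\ge\sum_{j\le n}w_jA_{j:n}.$$

The first inequality settles selective mirroring.

For random mirroring, $E[W_iA_i]$ takes one value for $i\in J$ and another for $i\notin J$. Replacing $i\in J$ by an index outside $J$ cannot increase $W_i$, so the first value is at least the second. Hence $E\sum_{i\in J}W_iA_i\ge(\lambda_{\rm m}/n)E\sum_iW_iA_i$, and the second inequality completes the proof. □

For selective mirroring, $b>0$ if and only if $\lambda_{\rm m}+\mu>n$. This condition is exact. Suppose $\lambda_{\rm m}+\mu\le n$, and let $X/\sigma\to0$ with $C$ fixed. In the limit both members of a pair have equal fitness, so the mirrored pairs take the last $\lambda_{\rm m}$ ranks and receive no weight. The step tends to that of the unmirrored ES at the optimum, whose law is symmetric, and $Ey\to0$ by dominated convergence.

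**Theorem 1.** *For every $H$ and every covariance adaptation, almost surely*

$$\liminf_{k\to\infty}\frac1k\ln\sigma_k\ \ge\ \rho:=\kappa\left(b\sqrt{\frac{c\,\mu_w}{(2-c)\,d}}-1\right).$$

*For the CSA-ES, moreover, $\liminf\frac1k\ln f(X_k)\ge2\rho$.*

*Proof.* The path update gives $\sqrt{c(2-c)\mu_w}\,\|y_j\|\le\|p_{j+1}\|+(1-c)\|p_j\|$. Summing,

$$\sqrt{c(2-c)\mu_w}\sum_{j<k}\|y_j\|\le\|p_0\|+(2-c)\sum_{j=1}^k\|p_j\| .$$

Also $\|y_j\|\ge-\langle y_j,u_j\rangle$. These variables have conditional means at least $b$ and bounded second moments. The strong law for martingales gives $\liminf\frac1k\sum_{j<k}\|y_j\|\ge b$. Insert this in the step-size update, and use Lemma 1 for the last claim. □

### 3.2 Asymptotic Results

We now consider the fully mirrored CSA-ES on the sphere, $H=I$. Let $d\to\infty$ with

$$n=O(d),\qquad \mu_w/d\to a\in(0,\infty),\qquad c\text{ and }\kappa\text{ tending to positive limits}. \tag{2}$$

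The limits are denoted by the same letters. Put

$$\beta=\sqrt{2a/\pi},\qquad\gamma=1-c,\qquad g=\sqrt{1-\gamma^2}.$$

#### 3.2.1 One Iteration

Use the normalized variables

$$v=\frac{\sqrt{\mu_w}}{\chi_d}\,y,\qquad Z=\frac{\sqrt{\mu_w}}{\chi_d}\,\frac X\sigma,\qquad P=\frac p{g\chi_d},$$

and set $R=\|Z\|$, $u=Z/R$, $m=\langle P,u\rangle$ and $\ell=g\|P\|$. With primes denoting the next iteration,

$$P'=\gamma P+v,\qquad h:=\ln(\sigma'/\sigma)=\kappa(\ell'-1),\qquad Z'=(Z+v)e^{-h}.$$

Write $v=-Bu+\xi$ with $\xi\perp u$. Then $B=(\sqrt{\mu_w}/\chi_d)\sum_iW_iA_i\ge0$.

**Lemma 3.** *Under (2), the following hold uniformly in the state.*

*(a) $E\|v\|^2=O(1)$, $\|\xi\|=1+o_P(1)$, and $\langle\xi,e\rangle=o_P(1)$ uniformly over deterministic unit vectors $e$.*

*(b) There is $\beta_0>0$ such that $B\ge\beta_0$ with probability tending to one.*

*(c) $B=\beta+o_P(1)$ when $R$ is restricted to a bounded set.*

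*Proof.* The variables $T_i=\|\mathcal N^i\|^2-A_i^2$ are $\chi^2$ with $d-1$ degrees of freedom and are independent of the $A_i$. The survivors are ranked by $F_i=T_i+(\|X\|/\sigma-A_i)^2$.

(a) Given all $A_i$ and $T_i$, we have $\xi=\sum t_iU_i$. Here $t_i^2=\mu_wW_i^2T_i/\chi_d^2$, and the $U_i$ are independent uniform unit vectors in $u^\perp$. The number $\tau=\sum t_i^2$ is a convex combination of the $T_i/\chi_d^2$. Since $E\max_i|T_i-d|^4=O(nd^2)$, we get $\tau\to1$ in $L^1$.

Conditionally, $\|\xi\|^2$ has mean $\tau$ and variance at most $2\tau^2/(d-1)$, while $\langle\xi,e\rangle^2$ has mean at most $\tau/(d-1)$. Finally, $B^2\le\sum A_i^2/\chi_d^2$ by Cauchy–Schwarz.

(b) Fix $t>0$ with $tn\le\mu_w/4$ for all large $d$. With probability tending to one, at most $tn$ of the $A_i$ are below $t$. Their total weight is at most $\sqrt{tn/\mu_w}\le1/2$, so $\sum W_iA_i\ge t/2$.

(c) Let $\bar A=EA_i=\sqrt{2/\pi}$ and $\psi(F_i)=E[A_i\mid F_i]$. Given all $F_i$, the weights are fixed and the $A_i$ are independent. Thus

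$$E\Big(\sum_i W_i(A_i-\psi(F_i))\Big)^2\le\frac1{\mu_w}E\max_i(A_i-\psi(F_i))^2=O(\sqrt n/\mu_w)\to0 .$$

By Cauchy–Schwarz,

$$E\Big(\sum_i W_i(\psi(F_i)-\bar A)\Big)^2\le\frac n{\mu_w}E(\psi(F_1)-\bar A)^2 .$$

As $\psi(F_1)$ has bounded fourth moment, it remains to show $\psi(F_1)\to\bar A$ in $L^1$. The density of $T_1$ is unimodal with maximum $O(d^{-1/2})$. A shift by $s$ therefore changes its law by $O(|s|d^{-1/2})$ in total variation. With $\phi=\operatorname{sign}(\psi-\bar A)$,

$$E|\psi(F_1)-\bar A|=E\big[(A_1-\bar A)(\phi(F_1)-\phi(T_1))\big]=O(d^{-1/2}),$$

because $\|X\|/\sigma$ is bounded. □

#### 3.2.2 The Limit Map

Expanding the scalar products gives

$$\|Z+v\|^2=(R-B)^2+\|\xi\|^2,$$
$$m'\|Z+v\|=(\gamma m-B)(R-B)+\|\xi\|^2+\gamma\langle P,\xi\rangle,$$
$$\ell'^2=\gamma^2\ell^2+g^2\big(B^2+\|\xi\|^2-2\gamma Bm+2\gamma\langle P,\xi\rangle\big).$$

Abbreviate $x=R-\beta$, $z=\beta-\gamma m$ and $Q=\sqrt{1+x^2}$. By Lemma 3, one iteration converges in probability, uniformly on bounded sets, to the continuous map

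$$m'=\frac{1-zx}{Q},\qquad \ell'^2=\gamma^2\ell^2+g^2(1+\beta^2-2\gamma\beta m),\qquad R'=Qe^{-h}, \tag{3}$$

where $h=\kappa(\ell'-1)$. Its domain is $\{R\ge0,\ g|m|\le\ell\}$. Since

$$\ell'^2=\gamma^2(\ell^2-g^2m^2)+g^2(1+z^2),\qquad m'^2\le1+z^2, \tag{4}$$

the domain is invariant and $\ell'\ge g$. Hence

$$e^{-h}\le G:=e^{\kappa(1-g)}.$$

From $g|m|\le\ell$ we also obtain

$$\big|\ell'-g\sqrt{1+\beta^2}\big|\le\gamma\ell,\qquad\text{so}\qquad\limsup_k\ell_k\le g\sqrt{1+\beta^2}/c. \tag{5}$$

If $h$ is replaced by $0$, which freezes the step-size, then (3) has the constant solution

$$R^\circ=\frac{1+\beta^2}{2\beta},\qquad m^\circ=\frac\beta{1-\gamma q},\qquad (\ell^\circ)^2=1+\frac{\beta^2\,\big(c(3+\beta^2)-2\big)}{(1+\beta^2)(1-\gamma q)}, \tag{6}$$

where $q=(1-\beta^2)/(1+\beta^2)$. We call it the *neutral solution*. By (4) it lies in the domain. The word *orbit* is reserved for solutions with $h=\kappa(\ell'-1)$.

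The sign of $\ell^\circ-1$ will decide the long-run behavior. We first confine the orbits and then compare them with the neutral solution.

**Lemma 4.** *If $G\max(1,\beta)<\sqrt{1+\beta^2}$, every orbit eventually satisfies $-\beta\le x_k\le1/\beta$.*

*Proof.* This range is $0\le R\le2R^\circ$. On it, $Q\le2R^\circ\max(1,\beta)/\sqrt{1+\beta^2}$, so it is invariant.

Suppose an orbit never enters it. Then $\beta x_k>1$, so $m_{k+1}\le\gamma m_k^+$. Hence $\limsup m_k\le0$ and $\liminf\ell_k^2\ge1+\beta^2$, and $h_k$ eventually exceeds a positive constant. Since $Q\le R$ for $R\ge R^\circ$, this forces $R_k\to0$, a contradiction. □

**Lemma 5.** *Suppose that all orbits and the neutral solution satisfy $\limsup|x_k|\le\bar x$ and $\limsup|z_k|\le\bar z$. Put*

$$\bar q=\frac{\bar x}{\sqrt{1+\bar x^2}},\qquad\Lambda=\max_{t\ge0}\frac{t+\bar z}{(1+t^2)^{3/2}}.$$

*Assume that $G\bar q<1$ and*

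$$\Gamma:=\kappa\cdot\frac{G\sqrt{1+\bar x^2}}{1-G\bar q}\cdot\frac{\Lambda}{1-\gamma\bar q}\cdot\frac{\gamma\beta}g<1. \tag{7}$$

*Then all orbits converge to one fixed point $(R^*,m^*,\ell^*)$, and $\omega=\kappa(\ell^*-1)$ has the sign of $c(3+\beta^2)-2$.*

*Proof.* Take two sequences, each an orbit or the neutral solution. Both are bounded, by the hypothesis and (5). Write $\delta R,\delta m,\delta\ell,\delta h$ for the upper limits of their absolute differences. We have

$$\frac{dQ}{dx}=\frac xQ,\qquad\frac{\partial m'}{\partial m}=\frac{\gamma x}Q,\qquad\frac{\partial m'}{\partial x}=-\frac{x+z}{Q^3}.$$

The mean value theorem and the linear recursion for $\ell^2$ give

$$\delta R\le G\bar q\,\delta R+G\sqrt{1+\bar x^2}\,\delta h,\qquad \delta m\le\gamma\bar q\,\delta m+\Lambda\,\delta R,\qquad 2g\,\delta\ell\le\delta(\ell^2)\le2\gamma\beta\,\delta m .$$

Therefore $\kappa\,\delta\ell\le\Gamma\,\delta h$.

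For two orbits $\delta h=\kappa\,\delta\ell$, so all these upper limits vanish. Comparing an orbit with its shift shows that its accumulation points are fixed. Comparing one such point with an arbitrary orbit proves convergence.

Finally, comparing the fixed point with the neutral solution gives $|\ell^*-\ell^\circ|\le\Gamma|\ell^*-1|$. Thus $\ell^*-1$ and $\ell^\circ-1$ have the same sign, which is given by (6). □

#### 3.2.3 Almost Sure Rates

The limit map approximates only a bounded number of iterations. To pass to infinite time in a fixed dimension, we use a drift argument with a state-dependent horizon, in the spirit of [10].

**Lemma 6.** *Assume (2), and let $s\in\{-1,1\}$ and $\omega\in\mathbb R$. Suppose every orbit is bounded and satisfies $\limsup_t\frac1t\sum_{j<t}s(h_j-\omega)\le0$. Then for each $\varepsilon>0$ there is $d_0$ such that, for $d\ge d_0$ and every initial state, the CSA-ES almost surely satisfies*

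$$s(\ln\sigma_k-\omega k)+\ln(1+R_k)\le\varepsilon k\qquad\text{for all large }k.$$

*Proof.* Let $h_\infty=\kappa(\sqrt{1+\beta_0^2}-1)/2$ and $K_1=1+|\omega|/h_\infty$. It suffices to prove that, for a suitable $K_2>0$,

$$\Phi_k=s(\ln\sigma_k-\omega k)-\varepsilon k+K_1\ln(1+R_k)+K_2\ell_k\to-\infty .$$

*States with a long path.* In each iteration,

$$\ell'\le\gamma\ell+\|v\|,\qquad|h|\le\kappa(\ell'+1),\qquad\Big|\ln\frac{1+R'}{1+R}\Big|\le|h|+\|v\|.$$

We can therefore choose constants $K_2,K_3$ such that, for all large $d$,

$$\Phi'-\Phi\le-\ell+K_3(1+\|v\|). \tag{8}$$

By Lemma 3(a), there is a constant $L\ge1+K_3(1+E\|v\|)$, valid for all states and all large $d$. If $\ell>L$, the increment is at most $-L+K_3(1+\|v\|)$, which has mean at most $-1$ and bounded second moment. If $\ell\le L$, the second moment of $\Phi_t-\Phi_0$ is bounded by a constant depending only on $t$.

*The remaining states.* We claim that there are $T$ and $d_0$ such that, for $d\ge d_0$, every state with $\ell\le L$ admits $t\le T$ with $E[\Phi_t-\Phi_0]\le-1$.

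Otherwise, for each integer $i$ there is such a state in some dimension $d\ge i$ for which all $t\le i$ fail. Pass to a subsequence along which $(R,m,\ell)$ converges, allowing $R\to\infty$. For fixed $t$, the variables $\Phi_t-\Phi_0$ are uniformly integrable.

If $R$ has a finite limit, $E[\Phi_t-\Phi_0]$ converges to the corresponding increment along an orbit of (3). By hypothesis this is at most $-\varepsilon t+o(t)$. A large $t$ gives a contradiction.

If $R\to\infty$, then for each fixed $j$ we have $R_j\to\infty$ and $u_j-u_0\to0$ in probability. Lemma 3(a,b), applied given the past, yields

$$\|v_j\|^2\ge1+\beta_0^2+o_P(1),\qquad\langle v_j,v_{j'}\rangle=B_jB_{j'}+o_P(1)\quad(j\ne j').$$

Since $B_jB_{j'}\ge0$, expanding the path gives

$$\ell_j\ge\sqrt{(1-\gamma^{2j})(1+\beta_0^2)}-\gamma^jL+o_P(1).$$

For large fixed $t$, it follows that $\sum_{j<t}h_j\ge th_\infty+o_P(1)$. Moreover,

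$$\ln\frac{1+R_t}{1+R_0}=-\sum_{j<t}h_j+o_P(1).$$

The choice of $K_1$ now gives $\Phi_t-\Phi_0\le-\varepsilon t+K_2\ell_t+o_P(1)$. As $E\ell_t$ is bounded uniformly in $t$ and $d$, a large $t$ again gives a contradiction. This proves the claim.

*Conclusion.* Fix $d\ge d_0$ and cut time into blocks. A block has length one if it starts with $\ell>L$, and otherwise has the smallest length supplied by the claim. The block increments of $\Phi$ are bounded above by variables with conditional mean at most $-1$ and bounded conditional second moment. By the strong law for martingales, $\Phi$ decreases at least linearly along the block ends. Within a block, (8) bounds its increase by $o(k)$, because $\|v_k\|=o(k)$ almost surely by Borel–Cantelli. Hence $\Phi_k\to-\infty$. □

We say that the strategy has *limiting rate* $\omega$ if the following holds. For each $\varepsilon>0$, all sufficiently large $d$ and every initial state, almost surely all accumulation points of $\frac1k\ln\|X_k\|$ and $\frac1k\ln\sigma_k$ lie in $[\omega-\varepsilon,\omega+\varepsilon]$. Thus $\omega<0$ means linear convergence, and $\omega>0$ geometric divergence, in each large dimension.

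**Theorem 2.** *Consider the fully mirrored CSA-ES on the sphere under (2).*

*(i) Under the hypotheses of Lemma 5, the limiting rate is $\omega=\kappa(\ell^*-1)$, and*

$$\operatorname{sign}\omega=\operatorname{sign}\Big(c\Big(3+\frac{2a}\pi\Big)-2\Big).$$

*For every $a$ and $c$, these hypotheses hold for all sufficiently small $\kappa$.*

*(ii) If $c(2+2a/\pi)>2$, then for every $\kappa>0$ and all large $d$, both $\|X_k\|$ and $\sigma_k$ diverge geometrically almost surely.*

*Proof.* (i) By Lemma 5, $h_j\to\omega$ on every orbit, so Lemma 6 applies with both signs. Since $\|X_k\|$ is a constant multiple of $\sigma_kR_k$, the case $s=1$ gives both upper bounds. The case $s=-1$ and Lemma 1 give both lower bounds.

As $\kappa\to0$, we have $G\to1$. By Lemma 4 and (5), we may then take $\bar x=\max(\beta,1/\beta)$ and $\bar z=\beta+\sqrt{1+\beta^2}/c$. These do not depend on $\kappa$, so $G\bar q<1$ eventually and $\Gamma\to0$.

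(ii) The assumption says that $\omega:=\kappa\big(g\sqrt{1+\beta^2}/(1+\gamma)-1\big)$ is positive. By (5), $\ell_{j+1}+\gamma\ell_j\ge g\sqrt{1+\beta^2}$, and $\ell_j$ is bounded. On each orbit, the sum of any $t$ consecutive $h_j$ is therefore at least $\omega t-O(1)$. Together with $R'\le(R+1+\beta)e^{-h}$, this shows that the orbit is bounded. Apply Lemma 6 with $s=-1$, and then Lemma 1. □

The divergence is caused by the step-size control alone. If $R$ is held at $2R^\circ$ by the scale-invariant step-size of [2], then $E[\|X_{k+1}\|/\|X_k\|]\to(1+\beta^2)^{-1/2}$ by Lemma 3. By Jensen's inequality, the same sampling and weights then converge at a rate of at least $\frac12\ln(1+2a/\pi)-o(1)$ per iteration.

## 4. THE DEFAULT PARAMETERS

### 4.1 The Critical Population Size

The default damping is large enough for Lemma 5 to apply on both sides of the threshold.

**Theorem 3.** *Consider the fully mirrored CSA-ES with default parameters on the sphere, with $\lambda/d\to\alpha<\infty$. Let $\alpha^*=\sqrt{\pi^2+16\pi}-\pi$. For all large $d$ and every initial state, the strategy almost surely converges linearly if $2\le\alpha<\alpha^*$, and diverges geometrically if $\alpha>\alpha^*$.*

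*Proof.* The limiting parameters are

$$a=\frac\alpha4,\qquad c=\frac a{1+a},\qquad\kappa=\frac c{1+c+2(\sqrt a-1)^+},\qquad\frac{\gamma\beta}g=\sqrt{\frac2{\pi(2+a)}} .$$

The sign of $c(3+\beta^2)-2$ is that of $2a^2/\pi+a-2$, hence that of $\alpha-\alpha^*$. Theorem 2(ii) covers $a>\sqrt\pi$. It therefore suffices to check the hypotheses of Lemma 5 for $1/2\le a\le1.8$. On this range, $0.564\le\beta\le1.071$.

*Bounds on $\kappa$ and $G$.* We have $\kappa\le a/(1+2a)$. Also $\kappa\le1/3$, where for $a>1$ we use $c\le\sqrt a/2$. Furthermore,

$$\kappa(1-g)\le\frac a{(1+2a)(1+a)^2(1+g)} .$$

The right side decreases for $a\ge1/2$. Its value at $1/2$ gives $G\le1.066$, so Lemma 4 applies. The next two steps hold for all orbits and for the neutral solution.

*Bound on $x$.* By (5), $\limsup\ell_k^2\le(1+2/a)(1+2a/\pi)<6.6$. Eventually $R_{k+1}\ge e^{-h_k}>0.59$, and so $-1/2\le x_k\le1/\beta$.

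Take $\bar x$ from the table below. The increasing function $\varphi(t)=G\sqrt{1+t^2}-\beta$ satisfies $\varphi(\bar x)\le\bar x$. On $[0,1/\beta]$ its slope is at most $G/\sqrt{1+\beta^2}<1$. Since $x'\le\varphi(|x|)$ and $\bar x>1/2$, the excess $(|x_k|-\bar x)^+$ tends to zero.

*Bound on $z$.* Let $e=(|z|-\beta)^+$. Eventually $\beta|x|\le1$, and on our range $\gamma\sqrt{1+\beta^2}\le2\beta$. By (3) and (4),

$$z'=\beta+\gamma\,\frac{zx-1}Q\le\beta+\gamma e,\qquad -z'\le\gamma\sqrt{1+z^2}-\beta\le\beta+\gamma e .$$

Hence $e'\le\gamma e$, and we may take $\bar z=\beta$.

*Bound on $\Gamma$.* The maximum defining $\Lambda$ is attained at the positive root of $2t^2+3\bar zt=1$. This gives $\Lambda\le0.876$ for $\bar z\le0.691$, which we use in the first row. In the second row we use $\Lambda\le\sqrt{1+\beta^2}$. In both rows $G\bar q<0.68$.

| $a$ | $\beta$ | $\bar x$ | upper bounds on the four factors in (7) | $\Gamma$ |
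|---|---|---|---|---|
| $[0.5,\,0.75]$ | $[0.564,\,0.691]$ | $0.81$ | $0.3,\ \ 4.17,\ \ 1.51,\ \ 0.505$ | $<0.96$ |
| $[0.75,\,1.8]$ | $[0.690,\,1.071]$ | $0.51$ | $1/3,\ \ 2.33,\ \ 1.98,\ \ 0.482$ | $<0.75$ |

Theorem 2(i) completes the proof. □

### 4.2 Arbitrary Dimension and Partial Mirroring

**Corollary 1.** *With default parameters, the rate in Theorem 1 satisfies $\rho\ge\rho_0>0$ in each of the following cases.*

*(a) Mirroring is full and $\lambda\ge64d$. Here $\rho_0=10^{-3}$.*

*(b) $\lambda_{\rm m}\ge rn$ and $\lambda\ge Kd$, where $r>0$ for random and $r>1/3$ for selective mirroring. Here $K$ and $\rho_0$ depend only on $r$.*

*In these cases the CSA-ES diverges geometrically for every $d$ and $H$.*

*Proof.* If $\mu_w\ge16d$, then $c\ge9/11$, $c/(2-c)\ge9/13$ and $d_\sigma\le2\sqrt{\mu_w/d}$. Hence

$$\rho\ge\tfrac9{22}\Big(b\sqrt{9/13}-\sqrt{d/\mu_w}\Big) \tag{9}$$

whenever the right side is positive.

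(a) Here $n\ge32d$ and $\tilde w_i=\int_i^{n+1/2}dt/t$. Exchanging sums and integrals gives

$$\sum\tilde w_i\le n,\qquad\sum i\tilde w_i\ge\tfrac12\int_0^{n+1/2}\lfloor t\rfloor\,dt=n^2/4 .$$

Thus $b\ge\sqrt{\pi/2}\cdot8/33>0.3038$.

Put $L=\ln(2n+1)>4$. Stirling's bound gives $\sum\tilde w_i\ge n-1-\frac12\ln n$. By convexity,

$$\sum\tilde w_i^2\le\int_{1/2}^{n+1/2}\ln^2\frac{n+1/2}t\,dt=2n-L-L^2/2 .$$

Since $L/2+L^2/4\ge2+\ln n$, we obtain $\mu_w\ge n/2\ge16d$. Now (9) gives $\rho>10^{-3}$.

(b) By (9) and $\mu_w/\lambda\to1/4$, it suffices to bound $b$ away from zero for large $\lambda$. For random mirroring, this follows from $\sum iw_i/\mu\to1/4$.

For selective mirroring, let $\delta=(3r-1)/4$. For $j\le\delta n$, the index $i=n-\lambda_{\rm m}+j$ is at most $(1-\delta)\lambda/2$, so $\tilde w_i\ge\delta$. As $\sum\tilde w_i\le n+1$, these terms of (1) give $b\ge\delta^3/2$ for large $\lambda$. □

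### 4.3 Covariance Matrix Adaptation

A shrinking covariance matrix might compensate for the growing step-size. We show that in large dimension it cannot. The CMA-ES with positive weights and default learning rates [8] satisfies

$$C_{k+1}\succeq C_k^{1/2}\big((1-c_1-c_\mu)I+c_\mu M_k\big)C_k^{1/2},\qquad M_k=\sum_iW_i\,\mathcal N^i(\mathcal N^i)^T,$$

with $c_1\le2/d^2$ and $c_\mu\le\min(1-c_1,2\mu_w/d^2)$. Indeed, the omitted terms are positive semidefinite, and mirroring leaves outer products unchanged.

**Theorem 4.** *In each case of Corollary 1 there is $d_0$, independent of $\lambda$ and $H$, such that for $d\ge d_0$ this CMA-ES satisfies $\liminf\frac1k\ln f(X_k)\ge\rho_0$ almost surely.*

*Proof.* We bound $\frac1d\ln(\det C_{k+1}/\det C_k)$ below by i.i.d. variables with mean at least $-o(1)$ as $d\to\infty$, uniformly in $n$. The strong law, Theorem 1 and Lemma 1 then give the rate $2\rho_0-o(1)$.

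If $n\le d^{3/2}$, the constant $\ln(1-4/\sqrt d)$ is such a bound.

Otherwise, let $\nu=\lceil nd^{-1/4}\rceil$ and

$$\Delta_k=\min_{|V|=\nu}\det\Big(\frac1\nu\sum_{i\in V}\mathcal N^i(\mathcal N^i)^T\Big)^{1/d}.$$

These variables are i.i.d. The weight vector is a mixture of the uniform weights on the best $j$ survivors, with coefficients $j(w_j-w_{j+1})$, where $w_{n+1}=0$. The coefficients with $j<\nu$ sum to at most $\sum_{j<\nu}w_j\le\sqrt{\nu/\mu_w}=o(1)$. Each remaining component is a mixture of uniform weights on sets of size $\nu$. Concavity of $\det^{1/d}$ therefore gives

$$(\det M_k)^{1/d}\ge\big(1-\sqrt{\nu/\mu_w}\big)\Delta_k .$$

With $\theta=c_\mu/(1-c_1)\in[0,1]$, concavity of $\ln\det$ yields

$$\frac1d\ln\frac{\det C_{k+1}}{\det C_k}\ge\ln(1-c_1)+\ln\big(1-\sqrt{\nu/\mu_w}\big)+\theta\ln\Delta_k .$$

For fixed $V$, the determinant of $\sum_{i\in V}\mathcal N^i(\mathcal N^i)^T$ is a product of independent $\chi^2$ variables with $\nu,\dots,\nu-d+1$ degrees of freedom. A $\chi^2$ variable with $j>2s$ degrees of freedom has negative moment of integer order $s$ equal to $\prod_{i=1}^s(j-2i)^{-1}$. Summing over $V$, with $s=\lceil n/\sqrt d\rceil$,

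$$E\Delta_k^{-sd}\le2^n\Big(1-\frac{d+2s}\nu\Big)^{-sd}.$$

Since $(d+2s)/\nu\le5d^{-1/4}$, Jensen's inequality gives $E\ln\Delta_k\ge-d^{-1/2}+\ln(1-5d^{-1/4})$, which tends to zero. □

## 5. SUMMARY AND CONCLUSION

Unbiasedness under random selection does not make a selection scheme compatible with CSA. Pairwise selection has this property, yet it keeps a downhill component in the recombined step at arbitrarily large step-sizes. With full mirroring and default parameters, the CSA-ES diverges on the high-dimensional sphere once $\lambda/d$ exceeds $4.613\ldots$. Restart schemes that double the population reach such sizes.

The results suggest two precautions. With full mirroring, choosing $c<2/(3+2\mu_w/(\pi d))$ and a large damping restores linear convergence in the regime (2). This bound decreases with $\mu_w$, whereas the default $c$ increases.

With selective mirroring, keeping $\lambda_{\rm m}+\mu\le\lambda_{\rm iid}$ removes the bias at the optimum. The optimal setting of [2], with $\lambda_{\rm m}\approx0.19\lambda_{\rm iid}$ and $\mu\approx0.69\lambda_{\rm iid}$, satisfies this condition. Random mirroring of the same fraction diverges for large populations by Corollary 1.

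We have not proved convergence under selective mirroring, nor under the default damping for $\lambda/d<2$. Resampled lengths and negative covariance weights are not covered. The dimensions required in Theorems 2–4 are not made explicit, and we report no simulations of how the threshold shifts in small dimension.
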